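\documentclass[a4paper,11pt,english]{article}
\usepackage[utf8]{inputenc}
\usepackage{babel,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[margin=1.25in]{geometry}
\usepackage[small,bf]{titlesec}
\titlelabel{\thetitle.\hspace{0.5em}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{assumptions}{Assumptions}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\I}{I}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\s}[2]{\langle #1,#2\rangle}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
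\newcommand{\R}{\mathbb{R}}
\newcommand{\hh}{\hat h}

\title{Leverage and the probability of survival\\in a market with endogenous prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent survives in a market if their share of total wealth stays bounded
away from zero. We study the largest probability of survival that can be
guaranteed against arbitrary competitors when their current orders, and hence
current prices, are observed with finite precision. The model has discrete
time, short-lived assets, i.i.d.\ states, returns depending smoothly on the
market portfolio, and polyhedral constraints which permit borrowing but
exclude default and redundant portfolios. For an initial share $r$, the
probability is $r^{\vartheta+o(1)}$ as $r\to0$, with an explicit exponent
$\vartheta$. Under a global stability condition it is exactly $r^\vartheta$.
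For Arrow securities held with a fixed leverage $L>2$ it equals $r^{1-2/L}$.
If $0<\vartheta<1$, a signal with a number of values of order $\ln t$ at time
$t$ is necessary and sufficient for almost sure survival. We also give a
necessary and sufficient condition for almost sure survival without any
information about current prices.
\end{abstract}

\section{Introduction}

This paper is about the limits of market selection. In the theory of capital
growth of \citet{Kelly56} and \citet{Breiman61}, prices are given and nothing
outgrows the log-optimal strategy. When prices are formed by the agents'
orders, the log-optimal portfolio depends on what the competitors do at the
same moment, which an agent cannot know exactly. A basic finding of
evolutionary finance is that this knowledge is often unnecessary. For markets
with short-lived assets, \citet{Zhitlukhin21} gave the following recipe: take
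the portfolio which would be log-optimal if the whole market held it, and hold
it whatever the actual prices are. An agent who follows the recipe
\emph{survives} with probability one, i.e.\ their share of market wealth stays
bounded away from zero. In that model, assets with endogenous prices cannot be
bought with borrowed money. We drop this restriction and ask when the recipe
works, whether anything else can work when it fails, and what can still be
guaranteed when nothing does.

We consider a discrete-time market in which the one-period asset returns are
an arbitrary smooth function of the current market portfolio and also depend
on an i.i.d.\ state of the world. Portfolios are chosen from a polytope. They
may involve borrowing, but cannot default, and different portfolios have
different returns. The agent knows the model and the whole past. About the
current orders of the competitors the agent receives a signal of limited
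\emph{resolution}, for instance one with finitely many values or with Gaussian
noise. A strategy which uses no such signal will be called \emph{blind}. A
portfolio which is log-optimal at the prices it induces will be called an
\emph{equilibrium}.

Our first result says that the above recipe is the only one needed for blind
strategies. A blind survival strategy exists if and only if holding an
equilibrium portfolio is such a strategy, and this is decided by a one-period
inequality.

Our second and main result concerns the largest probability of survival $V(r)$
which strategies of finite resolution can guarantee from the initial share $r$
(understood as a supremum). We show that $V(r)=r^{\vartheta+o(1)}$ as $r\to0$,
where $\vartheta\in[0,1]$ is computed from two quadratic forms at the
equilibria. If the equilibrium portfolio beats the market on average whenever
the market differs from it, then
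\[
V(r)=r^\vartheta\quad\text{for all } r\in(0,1).
\]
The competitors who enforce the upper bound need no skill. They draw their
portfolios independently over time from an arbitrarily small neighborhood of
an equilibrium.

Our third result measures the information which restores almost sure survival
when $0<\vartheta<1$. The resolution must grow as $\ln t$, and this rate is
enough.

We apply these results to a market with exogenous and endogenous assets whose
payoffs scale with market wealth. There are two sharp thresholds for the
equilibrium leverage, measured when the payoffs are received. If it is at most
1, a blind strategy survives. If it is less than 2, a finite resolution is
enough. For every leverage $L>2$ there is a market with $V(r)=r^{1-2/L}$. The
reason is that leverage multiplies the expected gain from a mispricing by $L$,
and the variance of this gain by $L^2$.

The closest earlier papers are those of \citet{AmirEvstigneev+13},
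\citet{DrokinZhitlukhin20} and \citet{Zhitlukhin21}. They construct blind
survival strategies without borrowing, for general adapted payoffs and without
our regularity assumptions. We take from them the method of estimating the
drift of relative wealth, and from the last one the notion of equilibrium.
Survival strategies are also known in models with long-lived assets
\citep{AmirEvstigneev+11}, a risk-free asset \citep{Belkov+20}, short sales
\citep{AmirBelkov+22}, and payoffs depending on the invested shares of wealth
\citep{EvstigneevTokaeva+23}. These are existence theorems for particular
mechanisms of price formation. For short-lived assets, we are not aware of an
earlier existence criterion valid for a general mechanism, or of a computation
of the best probability of survival when it is less than one. Long-lived assets
and non-stationary markets are not treated here.

In complete-market general equilibrium models with equally patient agents,
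whose demands depend on exact prices, selection favors correct beliefs
\citep{Sandroni00,BlumeEasley06}. The idea that noise traders may profit from
the price risk they create is due to \citet{DeLong+90}. A power law with an
exponent depending on leverage appears in a different problem, that of a single
gambler with a fixed goal, in \citet{Kuszmaul26}. The distinction between
resisting invaders and being able to invade, which underlies our results, is
familiar in evolutionary game theory \citep{Apaloo97}. The logarithm of our
resolution corresponds to the maximal leakage of \citet{Issa+20}, and our use
of geometric scales resembles the logarithmic quantizers of
\citet{EliaMitter01}.

The model is set up in Section~\ref{sec-model}. Section~\ref{sec-results}
states the results, and Section~\ref{sec-proofs} proves them.

\section{The model}
\label{sec-model}

\subsection{Notation}
We write $\s xy$ for the scalar product in $\R^N$, $\|x\|$ for the Euclidean
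norm, $|x|=\sum_n|x^n|$, and $e=(1,\ldots,1)$. For a number $x$ we put
$x^+=\max(x,0)$. A polytope is the convex hull of finitely many points. The
letter $c$ denotes positive constants, which may change from line to line and
depend only on the market and on the parameters fixed in a statement.

\subsection{Investors and assets}
There are $N$ assets and $M\ge2$ agents. The states of the world
$s_1,s_2,\ldots$ are i.i.d.\ random elements of a measurable space, and $s$
denotes a generic one. At time $t\ge0$, agent $i$ has wealth $v_t^i>0$ and
divides it in proportions $h_t^i\in C$, where
\[
C\subset\{h\in\R^N:\s eh=1\}
\]
is a polytope with more than one point. Negative coordinates are allowed. The
total wealth, the relative wealth and the market portfolio are
\[
W_t=\sum_i v_t^i,\qquad r_t^i=\frac{v_t^i}{W_t},\qquad b_t=\sum_i r_t^ih_t^i.
\]
The vector of gross asset returns is a measurable function $G(b_t,s_{t+1})$ of
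the market portfolio and the next state, so that
\[
v_{t+1}^i=v_t^i\s{h_t^i}{G(b_t,s_{t+1})}.
\]

\begin{assumptions}
Except in Proposition~\ref{prop-default}, the following conditions are in
force.
\begin{enumerate}[label=(A.\arabic*),leftmargin=*,itemsep=0.25em,topsep=0.25em,font=\bfseries]
\item\label{A1} $G(\cdot,s)$ is twice continuously differentiable in a
neighborhood of $C$. On $C$, this function and its first two derivatives are
bounded uniformly in $s$.
\item\label{A2} $\s h{G(b,s)}\ge c>0$ for all $h,b\in C$ and all $s$.
\item\label{A3} $\P(\s{h-h'}{G(b,s)}\ne0)>0$ for all $h,h',b\in C$ with
$h\ne h'$.
\end{enumerate}
\end{assumptions}
Assumption \ref{A2} excludes default, and \ref{A3} excludes redundant
portfolios. Define the returns relative to the market, and their means, by
\[
g(b,s)=\frac{G(b,s)}{\s b{G(b,s)}},\qquad m(b)=\E g(b,s).
\]
Note that $\s b{g(b,s)}=\s b{m(b)}=1$.

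Our principal example has the two types of assets considered by
\citet{Zhitlukhin21}. A portfolio is a pair $(\alpha,\beta)\in\R^{N_1}\times
\R_+^{N_2}$. The exogenous assets have bounded positive returns $X(s_{t+1})$.
Endogenous asset $n$ is in unit supply and pays $W_tZ^n(s_{t+1})$, where
$Z^n\ge0$ is bounded. If the market portfolio is $b=(\alpha,\beta)$, the
clearing price of this asset is $\beta^nW_t$. Hence
\begin{equation}
G(b,s)=\Bigl(X(s),\frac{Z^1(s)}{\beta^1},\ldots,
\frac{Z^{N_2}(s)}{\beta^{N_2}}\Bigr),\qquad
\s b{G(b,s)}=\s\alpha{X(s)}+|Z(s)|.\label{basic}
\end{equation}
Here \ref{A1} holds if all $\beta^n$ are positive on $C$. If $\alpha$ is the
same for all portfolios in $C$, then $W_t$ does not depend on the strategies,
so the payoffs are exogenous, as they are in the cited paper. A general
function $G$ also accommodates elastic supply and payoffs which depend on the
market portfolio.

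\subsection{Strategies and information about prices}
We follow agent 1, called simply the agent, and write $r_t=r_t^1$,
$h_t=h_t^1$. The other agents matter only through their representative
portfolio $y_t=\sum_{i\ge2}r_t^ih_t^i/(1-r_t)\in C$, and we treat them as a
single \emph{opponent}. We have $r_t\in(0,1)$ and
\begin{equation}
r_{t+1}=r_t\s{h_t}{g(b_t,s_{t+1})},\qquad b_t=r_th_t+(1-r_t)y_t.\label{dynamics}
\end{equation}
Thus $y_t$ is the only determinant of the current prices which the agent does
not know.

Let $\chi_t=(r_0,y_0,h_0,s_1,\ldots,y_{t-1},h_{t-1},s_t)$ be the history, and
let $\F_t$ be the $\sigma$-algebra it generates. A strategy $\tau$ of the
opponent is a sequence of transition probabilities $\tau_t(dy\mid\chi_t)$. A
strategy $\sigma$ of the agent is a sequence of transition probabilities
$\sigma_t(dh\mid\chi_t,y)$. In period $t$, first $y_t$ is drawn from $\tau_t$,
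then $h_t$ is drawn from $\sigma_t$ with $y=y_t$, and then $s_{t+1}$ is drawn
independently. The opponent is a \emph{noise trader} if $\tau_t$ does not
depend on $\chi_t$, and an \emph{i.i.d.\ noise trader} if it does not depend
on $t$ either.

An agent who knows $y_t$ exactly can put $h_t=y_t$ and keep $r_t$ constant.
The next definition limits this knowledge.

\begin{definition}
A transition probability $\sigma(dh\mid y)$ has \emph{resolution} at most $K$
if there is a measure $\mu$ on $C$ such that
\[
\mu(C)\le K,\qquad \sigma(\,\cdot\mid y)\le\mu\quad\text{for all } y\in C.
\]
A strategy has resolution at most $K_t$ if $\sigma_t(dh\mid\chi_t,y)$ has
resolution at most $K_t$ for every $t$ and every fixed $\chi_t$. It has
\emph{finite resolution} if one can take a constant sequence $K_t$. It is
\emph{blind} if one can take $K_t=1$, i.e.\ if $\sigma_t$ does not depend
on~$y$.
\end{definition}

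A strategy which uses $y_t$ only through a signal with $K$ values has
resolution at most $K$: take as $\mu$ the sum of the distributions of $h_t$
given these values. The signal may be redesigned in each period in view of the
past. More generally, a signal with density $p(z\mid y)$ gives resolution at
most $\int\sup_yp(z\mid y)\,dz$. This is finite if $y_t$ is observed with a
fixed non-degenerate Gaussian noise.

\section{Main results}
\label{sec-results}

\subsection{The notion of optimality}

\begin{definition}
A strategy is \emph{survival} if $\inf_tr_t>0$ a.s.\ for every $r_0\in(0,1)$
and every opponent. It is \emph{relative growth optimal} if $\ln r_t$ is a
submartingale for every $r_0$ and every opponent.
\end{definition}

A non-positive submartingale converges to a finite limit, so the second
property implies the first. As survival strategies may not exist, we also
consider the probability of survival which can be guaranteed from $r_0=r$:
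\[
V(r)=\sup_\sigma\,\inf_\tau\,\P\Bigl(\inf_{t\ge0}r_t>0\Bigr),
\]
where $\sigma$ runs over the strategies of finite resolution. The same
supremum over the blind strategies is denoted by $V_0(r)$.

\begin{definition}
A portfolio $\hh\in C$ is an \emph{equilibrium} if $\s h{m(\hh)}\le1$ for all
$h\in C$. The market is \emph{globally stable} if there is $\hh\in C$ such
that
\begin{equation}
\s\hh{m(b)}>1\quad\text{for all } b\in C,\ b\ne\hh.\label{stable}
\end{equation}
\end{definition}

The equilibrium inequality is the first-order condition for $\hh$ to maximize
$\E\ln\s h{G(\hh,s)}$ over $h\in C$; cf.\ \citet[Theorem~2]{Zhitlukhin21}.
The equilibria are the fixed points of the map which sends $b$ to the
projection of $b+m(b)$ on $C$, so one exists by Brouwer's theorem. Condition
\eqref{stable} says that $\hh$ is a globally evolutionarily stable state of
the payoff field $m$ in the sense of \citet{HofbauerSandholm09}. Under it no
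$b\ne\hh$ is an equilibrium, so $\hh$ is the unique one.

Put $u_0(x)=\ln x$ and $u_\theta(x)=(x^\theta-1)/\theta$ for $\theta>0$, and
define
\[
\phi_\theta(h,b)=\E u_\theta(\s h{g(b,s)}),\qquad
w(\theta)=\max_{h\in C}\min_{b\in C}\phi_\theta(h,b).
\]
Both functions are continuous and non-decreasing in $\theta$. Also $w\le0$,
since $\phi_\theta(h,h)=0$.

\subsection{Existence of a blind survival strategy}

\begin{theorem}
\label{th-blind}
A blind survival strategy exists if and only if there is $\hh\in C$ such that
\begin{equation}
\E\ln\s\hh{g(b,s)}\ge0\quad\text{for all } b\in C.\label{criterion}
\end{equation}
In this case $\hh$ is the unique equilibrium, and the constant strategy
$h_t=\hh$ is relative growth optimal.

Otherwise the number $\theta_0=\sup\{\theta\in[0,1]:w(\theta)<0\}$ is
positive. For each $\theta\in(0,\theta_0)$ there are a constant $c$ and an
i.i.d.\ noise trader against whom every blind strategy has
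$\P(r_t\to0)\ge1-cr_0^\theta$. If, in addition, the market is globally stable,
then $V_0(r)=r^{\theta_0+o(1)}$ as $r\to0$.
\end{theorem}

So neither randomization nor learning from past prices can produce a blind
survival strategy in a market where the equilibrium portfolio fails.

\subsection{The maximal probability of survival}
For an equilibrium $\hh$, consider the cone of admissible deviations which
cost nothing to first order,
\[
\T(\hh)=\{\lambda(h-\hh):\lambda\ge0,\ h\in C,\ \s h{m(\hh)}=1\},
\]
and the quadratic forms
\[
A(\xi)=-\s\xi{m'(\hh)\xi},\qquad B(\xi)=\E\s\xi{g(\hh,s)}^2,
\]
where $m'$ is the Jacobian matrix of $m$. If the market portfolio is $\hh+\xi$
with a small $\xi\in\T(\hh)$, then the relative gain of a holder of $\hh$ has
approximately mean $A(\xi)$ and variance $B(\xi)$. Put
\begin{equation}
\theta(\hh)=\sup_{\xi\in\T(\hh)\setminus\{0\}}
\Bigl(1-\frac{2A(\xi)}{B(\xi)}\Bigr),\qquad
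\theta^*=\sup_{\hh}\theta(\hh),\qquad
\vartheta=\min((\theta^*)^+,1),\label{exponent}
\end{equation}
where $\sup\emptyset=-\infty$ and the second supremum is over all equilibria.
We have $\theta^*<\infty$ by \eqref{nondeg} below.

\begin{theorem}
\label{th-value}
(a) If $\theta(\hh)<0$ for every equilibrium, there is a relative growth
optimal strategy of finite resolution. If $\vartheta=0$, then $V(r)=1$ for all
$r$.

(b) In every market, $V(r)=r^{\vartheta+o(1)}$ as $r\to0$.

(c) In a globally stable market,
\[
V(r)=r^{\vartheta}\quad\text{for all } r\in(0,1).
\]
\end{theorem}

The upper bounds in (b) and (c) are obtained with i.i.d.\ noise traders who use
finitely many portfolios, all as close to an equilibrium as we wish. Their
distribution depends on the agent's strategy only through its resolution. In
particular, it does not help the agent to know this distribution.

\subsection{The amount of information needed for survival}

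\begin{theorem}
\label{th-information}
(a) If $\vartheta<1$, there is a survival strategy of resolution at most
$c\ln(t+2)$.

(b) If $\vartheta>0$, there is $c'>0$ such that no strategy whose resolution is
at most $c'\ln t$ for all large $t$, and finite for each $t$, is survival.

(c) Theorem~\ref{th-value} remains true if $V$ is defined as the supremum over
all strategies of resolution at most $K_t$, where $K_t<\infty$ and
$K_t=o(\ln t)$.
\end{theorem}

In terms of bits, for $0<\vartheta<1$ the threshold is $\log_2\ln t+O(1)$ bits
about the current orders in period $t$.

\subsection{Critical values of leverage}
Now let the returns be given by \eqref{basic}. We define the \emph{leverage} of
an equilibrium $\hh=(\hat\alpha,\hat\beta)$ as the largest ratio of the payoff
of its endogenous assets to its net value:
\[
\ell(\hh)=\esssup\frac{|Z|}{\s{\hat\alpha}X+|Z|}.
\]
The constraints in \citet{Zhitlukhin21} require $\s{\hat\alpha}X\ge0$, which
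means $\ell(\hh)\le1$.

\begin{example}
\label{ex-arrow}
Let $L>1$, and let the state take values $n=1,\ldots,N_2$ with probabilities
$p^n>0$. There are cash, with $X=1$, and Arrow securities, with
$Z^n=L\I(s=n)$. Every agent borrows $L-1$ per unit of wealth:
\[
C=\{(1-L,Lq):q\in Q\}.
\]
Here $Q\ne\{p\}$ is any polytope of positive probability vectors which contains
$p$ and satisfies $q^n/\tilde q^{\,n}>1-1/L$ for all $q,\tilde q\in Q$ and all
$n$. The last condition is \ref{A2}. Total wealth is constant in this market,
and the payoffs are exogenous.
\end{example}

\begin{theorem}
\label{th-leverage}
Suppose the returns are given by \eqref{basic}.

(a) If $\ell(\hh)\le1$ for some equilibrium, there is a blind survival
strategy.

(b) Every equilibrium satisfies $\theta(\hh)\le\ell(\hh)/2-1$. Hence, if
$\ell(\hh)<2$ for all equilibria, there is a survival strategy of finite
resolution.

(c) The market of Example~\ref{ex-arrow} is globally stable, its equilibrium has
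leverage $L$, and
\[
V(r)=r^{(1-2/L)^+},\qquad r\in(0,1).
\]
For every $L>1$ one can choose $p$ and $Q$ so that there is no blind survival
strategy.
\end{theorem}

Part (a) is the counterpart in our setting of Theorem~1 of
\citet{Zhitlukhin21}, and its proof rests on the same idea. Part (c) shows that
the constants 1 and 2 cannot be increased. For instance, if $L=4$, an agent who
owns a quarter of the market and knows the true probabilities can guarantee
survival with any probability below $1/2$, and with no probability above it.

In Example~\ref{ex-arrow} the leverage is imposed on the agents. The same
effect occurs when they choose it.

\begin{example}
\label{ex-free}
Let $L>1$ and $s=(j,R)$, where $j$ takes $N_2\ge2$ values with probabilities
$p^n>0$. Let $R>0$ be independent of $j$, non-constant, bounded and bounded away
from zero, with $\E R^{-1}=1$. Put $X=1$ and $Z^n=(R+L-1)\I(j=n)$. Let $C$ be
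a sufficiently small polytope which is a neighborhood of $\hh=(1-L,Lp)$ in the
hyperplane $\s eh=1$.
\end{example}

\begin{proposition}
\label{prop-free}
In Example~\ref{ex-free} the market is globally stable with equilibrium $\hh$,
and $V(r)=r^\vartheta$, where
\[
\vartheta=\Bigl(1-\frac{2L}{L^2+(L-1)^2\Var R^{-1}}\Bigr)^+.
\]
\end{proposition}

Nor is the failure of survival due to the tight constraints needed for
\ref{A2}. Let us allow default, and put $r_t=0$ from the moment when the
agent's wealth becomes non-positive.

\begin{proposition}
\label{prop-default}
Suppose \ref{A1}--\ref{A3} hold only with $C$ replaced by a polytope
$C'\subseteq C$ which is a neighborhood in $C$ of an equilibrium $\hh$, and
$\theta(\hh)>0$. Then there are $\theta,c>0$ with the following property. For
each $K$ there is an i.i.d.\ noise trader against whom every strategy of
resolution at most $K$ has $\P(r_t\to0)\ge1-cr_0^\theta$. This holds however
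the dynamics is defined after the market portfolio leaves $C'$.
\end{proposition}

For example, this applies to Example~\ref{ex-free} with $\vartheta>0$ when the
only constraints are $\beta\ge0$ and $|\beta|\le\bar L$, for any $\bar L>L$.

\section{Proofs of the main results}
\label{sec-proofs}

\subsection{Auxiliary results on the drift of relative wealth}
For $h,y\in C$ and $r\in[0,1]$ put
\[
F_\theta(h,y,r)=\phi_\theta(h,rh+(1-r)y).
\]
By \eqref{dynamics},
\begin{equation}
\begin{aligned}
\E(r_{t+1}^\theta\mid\chi_t,y_t,h_t)&=r_t^\theta\bigl(1+\theta
F_\theta(h_t,y_t,r_t)\bigr),\qquad\theta>0,\\
\E(\ln r_{t+1}\mid\chi_t,y_t,h_t)&=\ln r_t+F_0(h_t,y_t,r_t).
\end{aligned}\label{drift}
\end{equation}
For $b=rh+(1-r)y$ we have the identity
\begin{equation}
\s h{g(b,s)}-1=\s{h-b}{g(b,s)}=(1-r)\s{h-y}{g(b,s)}.\label{excess}
\end{equation}
By \ref{A1} and \ref{A2}, the function $g$ and its first two derivatives are
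uniformly bounded on $C$, and the numbers $\s h{g(b,s)}$ lie in a fixed compact
interval $J\subset(0,\infty)$. Hence $m$ and $F_\theta$ are twice continuously
differentiable with bounded derivatives. By \ref{A3}, continuity and
compactness,
\begin{equation}
\E\s\xi{g(b,s)}^2\ge c\|\xi\|^2\label{nondeg}
\end{equation}
for all $b\in C$ and all $\xi$ in the linear span of $C-C$.

\begin{lemma}
\label{lem-martingale}
Let $\theta>0$.

(a) If $r_t^\theta$ is a submartingale, then $\P(\inf_tr_t>0)\ge r_0^\theta$.

(b) Let $\bar r\in(0,1)$, and let $\gamma_t\ge0$ be numbers with
$\sum_t\gamma_t=\infty$. If $\E(r_{t+1}^\theta\mid\F_t)\le
(1-\gamma_t)r_t^\theta$ on $\{r_t\le\bar r\}$ for all $t$, then
$\P(r_t\to0)\ge1-(r_0/\bar r)^\theta$.
\end{lemma}

\begin{proof}
(a) The limit $r_\infty\in[0,1]$ exists, and $\P(r_\infty>0)\ge\E
r_\infty^\theta\ge r_0^\theta$. As all $r_t$ are positive, $r_\infty>0$
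implies $\inf_tr_t>0$.

(b) Let $T=\inf\{t:r_t>\bar r\}$. The sequence $r_{t\wedge T}^\theta+
\sum_{k<t\wedge T}\gamma_kr_k^\theta$ is a non-negative supermartingale.
Therefore $\P(T<\infty)\le(r_0/\bar r)^\theta$. Almost surely on
$\{T=\infty\}$, the series $\sum_k\gamma_kr_k^\theta$ converges and $r_t$ has a
limit, which must then be zero.
\end{proof}

\begin{lemma}
\label{lem-taylor}
(a) For all $h,y\in C$ and $r\in[0,1]$,
\begin{equation}
F_0(h,y,r)\ge(1-r)\bigl(\s{h-y}{m(y)}-c\|h-y\|^2\bigr).\label{lower}
\end{equation}

(b) Let $\hh$ be an equilibrium and $\theta\ge0$. For $\hh+\xi\in C$,
\begin{equation}
\phi_\theta(\hh,\hh+\xi)=-\s\xi{m(\hh)}+A(\xi)-\frac{1-\theta}2B(\xi)
+O(\|\xi\|^3).\label{expansion}
\end{equation}

(c) If, moreover, $\theta>\theta(\hh)$, there are $a,\delta>0$ such that
$\phi_\theta(\hh,b)\ge a\|b-\hh\|^2$ for all $b\in C$ with
$\|b-\hh\|\le\delta$.
\end{lemma}

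\begin{proof}
(a) Apply the inequality $\ln x\ge x-1-c(x-1)^2$, $x\in J$, together with
\eqref{excess} and the bound $\|m(b)-m(y)\|\le c\|h-y\|$.

(b) On $J$ we have $u_\theta(x)=x-1-\frac{1-\theta}2(x-1)^2+O(|x-1|^3)$. Take
$x=\s\hh{g(\hh+\xi,s)}$, so that $x-1=-\s\xi{g(\hh+\xi,s)}$. Then
\[
\E(x-1)=-\s\xi{m(\hh)}+A(\xi)+O(\|\xi\|^3),\qquad
\E(x-1)^2=B(\xi)+O(\|\xi\|^3).
\]

(c) Otherwise there are non-zero $\xi_k\to0$ with $\hh+\xi_k\in C$ and
$\phi_\theta(\hh,\hh+\xi_k)\le\|\xi_k\|^2/k$. We may assume that
$\xi_k/\|\xi_k\|\to\xi$. The numbers $-\s{\xi_k}{m(\hh)}$ are non-negative
because $\hh$ is an equilibrium, and they are $O(\|\xi_k\|^2)$ by
\eqref{expansion}. Hence $\s\xi{m(\hh)}=0$. The cone generated by $C-\hh$ is
closed since $C$ is a polytope, so $\xi\in\T(\hh)$. Dropping the non-negative
first term in \eqref{expansion}, dividing by $\|\xi_k\|^2$ and passing to the
limit, we get $A(\xi)\le(1-\theta)B(\xi)/2$. This gives
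$\theta\le\theta(\hh)$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{th-blind}}
Suppose \eqref{criterion} holds. By \eqref{drift}, the constant strategy $\hh$
is relative growth optimal, and so is survival. Let $b$ be any equilibrium and
$x=\s\hh{g(b,s)}$. Then $0\le\E\ln x\le\E(x-1)\le0$, so $x=1$ a.s., and $b=\hh$
by \ref{A3}. Since an equilibrium exists, $\hh$ is the unique one.

Suppose no portfolio satisfies \eqref{criterion}, i.e.\ $w(0)<0$. Then
$\theta_0>0$ by continuity. Fix $\theta\in(0,\theta_0)$, so that $w(\theta)<0$.
The function $\int\phi_\theta(h,b)\,\nu(db)$ is continuous and concave in $h\in
C$. It is affine and weakly continuous in $\nu$ on the compact convex set of
probability measures on $C$. By the minimax theorem \citep{Sion58}, the maximum
over $h$ and the minimum over $\nu$ can be interchanged, so there is $\nu$ with
$\int\phi_\theta(h,b)\,\nu(db)\le w(\theta)$ for all $h$. By uniform continuity,
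there is $\bar r\in(0,1)$ such that
\[
\int F_\theta(h,y,r)\,\nu(dy)\le\frac{w(\theta)}2\quad\text{for all }h\in C,\
r\le\bar r.
\]
Let the opponent draw $y_t$ independently from $\nu$. For a blind strategy,
$h_t$ and $y_t$ are conditionally independent given $\F_t$. Hence
\eqref{drift} and Lemma~\ref{lem-martingale}(b), with $\gamma_t=-\theta
w(\theta)/2$, give $\P(r_t\to0)\ge1-(r_0/\bar r)^\theta$. In particular, no
blind strategy is survival, and $V_0(r)\le cr^\theta$.

In a globally stable market $w(1)=0$, and so $w(\theta_0)=0$. Take $h$ with
$\phi_{\theta_0}(h,\cdot)\ge0$. For the constant strategy $h$ the sequence
$r_t^{\theta_0}$ is a submartingale, whence $V_0(r)\ge r^{\theta_0}$ by
Lemma~\ref{lem-martingale}(a). Letting $\theta\uparrow\theta_0$ in the upper
bound, we obtain $\ln V_0(r)/\ln r\to\theta_0$ as $r\to0$. \qed

\subsection{Proof of Theorem~\ref{th-value}}
We first construct the agent's strategies. By a \emph{finite rule} we mean a
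Borel map $H\colon C\to C$ with finitely many values. The strategy
$h_t=H(y_t)$ has finite resolution. Neighborhoods below are relative to $C$.

\begin{lemma}
\label{lem-rule}
(a) If $y_0\in C$ is not an equilibrium, there are a neighborhood $O$ of $y_0$
and $h\in C$ such that $F_0(h,y,r)\ge0$ for all $y\in O$, $r\in[0,1]$.

(b) If $\theta\ge0$ and $\theta>\theta(\hh)$ for every equilibrium, there is a
finite rule $H$ with $F_\theta(H(y),y,r)\ge0$ for all $y\in C$, $r\in[0,1]$.

(c) If $\theta>1$, there are $\bar r\in(0,1)$ and a finite rule $H$ with
$F_\theta(H(y),y,r)\ge0$ for all $y\in C$, $r\le\bar r$.
\end{lemma}

\begin{proof}
(a) Take $h_0\in C$ with $\s{h_0-y_0}{m(y_0)}>0$ and put
$h=y_0+\lambda(h_0-y_0)$. For a small $\lambda>0$ the expression
$\s{h-y}{m(y)}-c\|h-y\|^2$ in \eqref{lower} is positive at $y=y_0$, and hence
in a neighborhood of $y_0$.

(b) It suffices to find, for each point of $C$, a neighborhood on which a single
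portfolio satisfies the inequality. Then we choose a finite subcover and let
$H(y)$ be the portfolio of the first set containing $y$. For a point which is
not an equilibrium, use (a) and $F_\theta\ge F_0$. For an equilibrium $\hh$,
take the ball from Lemma~\ref{lem-taylor}(c) and the portfolio $\hh$. If $y$ is
in this ball, so is $r\hh+(1-r)y$, and thus $F_\theta(\hh,y,r)\ge0$.

(c) The same argument covers all points except the equilibria with
$\T(\hh)\ne\{0\}$. For such an equilibrium take $h\in C$, $h\ne\hh$, with $\s
h{m(\hh)}=1$. The variable $\s h{g(\hh,s)}$ has mean 1 and is non-constant by
\ref{A3}. As $u_\theta$ is strictly convex, $F_\theta(h,\hh,0)>0$. Hence
$F_\theta(h,y,r)>0$ for $y$ near $\hh$ and $r$ below some positive threshold.
Choose a finite subcover and take $\bar r$ less than all its thresholds.
\end{proof}

The next two lemmas construct the noise traders.

\begin{lemma}
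\label{lem-key}
Let $\hh$ be an equilibrium and $0<\theta<\min(\theta(\hh),1)$. There are $\bar
r\in(0,1)$, a vector $\xi$ and constants $\epsilon_0,c_1,c_2,c_3>0$ such that
$\hh+\epsilon_0\xi\in C$ and
\begin{equation}
F_\theta(h,\hh+\epsilon\xi,r)\le-c_1\epsilon^2+c_2\epsilon\|h-\hh\|
-c_3\|h-\hh\|^2\label{key}
\end{equation}
for all $h\in C$, $\epsilon\in[0,\epsilon_0]$, $r\in[0,\bar r]$. In a globally
stable market $\bar r\in(0,1)$ can be chosen arbitrarily.
\end{lemma}

\begin{proof}
Write $\eta=h-\hh$. First let $\epsilon=0$, so that the market portfolio is
$b=\hh+r\eta$. Since $\theta<1$, we have $u_\theta(x)\le x-1-c(x-1)^2$ on $J$.
By \eqref{excess} and \eqref{nondeg}, for some $a>0$ independent of $h$ and $r$,
\[
F_\theta(h,\hh,r)\le(1-r)\s\eta{m(b)}-a(1-r)^2\|\eta\|^2.
\]
As $\s\eta{m(\hh)}\le0$, we have $\s\eta{m(b)}\le cr\|\eta\|^2$. So, if $\bar r$
is small enough,
\begin{equation}
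F_\theta(h,\hh,r)\le-c_3\|\eta\|^2,\qquad r\le\bar r.\label{key-1}
\end{equation}
In a globally stable market $r\s\eta{m(b)}=1-\s\hh{m(b)}\le0$. Then
$\s\eta{m(b)}\le0$ for all $r$, and \eqref{key-1} holds for any $\bar r<1$ with
$c_3=a(1-\bar r)^2$.

Next let $h=\hh$. Since $\theta<\theta(\hh)$, there is $\xi\in\T(\hh)$ with
$A(\xi)<(1-\theta)B(\xi)/2$. By \eqref{expansion}, for a small $\epsilon_0$,
\begin{equation}
F_\theta(\hh,\hh+\epsilon\xi,r)=\phi_\theta(\hh,\hh+(1-r)\epsilon\xi)
\le-c_1\epsilon^2,\qquad\epsilon\le\epsilon_0,\ r\le\bar r.\label{key-2}
\end{equation}

Finally, the mixed derivative of the function $(x,\epsilon)\mapsto
F_\theta(\hh+x\eta,\hh+\epsilon\xi,r)$ on $[0,1]\times[0,\epsilon_0]$ is bounded
by $c_2\|\eta\|$, uniformly in $r$. Since $F_\theta(\hh,\hh,r)=0$, integration
gives
\[
F_\theta(h,\hh+\epsilon\xi,r)\le F_\theta(h,\hh,r)
+F_\theta(\hh,\hh+\epsilon\xi,r)+c_2\epsilon\|\eta\|.
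\]
Together with \eqref{key-1} and \eqref{key-2} this proves \eqref{key}.
\end{proof}

According to \eqref{key}, the agent can profit from a deviation of size
$\epsilon$ only by a response of comparable size. The noise trader will
therefore mix more scales than the agent can distinguish, with weights which
make all the scales equally important.

\begin{lemma}
\label{lem-noise}
Suppose \eqref{key} holds. There are $a_1,a_2>0$ such that for every $K\ge1$
there is a finitely supported probability $\nu_K$ on the segment
$[\hh,\hh+\epsilon_0\xi]$ satisfying
\[
\iint F_\theta(h,y,r)\,\sigma(dh\mid y)\,\nu_K(dy)\le-a_1\exp(-a_2K)
\]
for all $r\le\bar r$ and all transition probabilities $\sigma$ of resolution at
most $K$.
\end{lemma}

\begin{proof}
Put $\epsilon_k=2^{-k}\epsilon_0$ and $D_n=\sum_{k=1}^n\epsilon_k^{-2}$, where
$n$ will be chosen below. Let $\nu_K$ give mass $\epsilon_k^{-2}/D_n$ to the
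point $\hh+\epsilon_k\xi$, $k=1,\ldots,n$. With
$\psi(x)=(c_2x-c_3x^2)^+$, inequality \eqref{key} implies
\[
\epsilon_k^{-2}F_\theta(h,\hh+\epsilon_k\xi,r)\le
-c_1+\psi(\|h-\hh\|/\epsilon_k).
\]
Let $\mu$ dominate $\sigma$, with $\mu(C)\le K$. Since $\psi\ge0$, the double
integral is at most
\[
\frac1{D_n}\biggl(-c_1n+\int\sum_{k=1}^n\psi(\|h-\hh\|/\epsilon_k)\,
\mu(dh)\biggr).
\]
We have $\psi(x)\le c_2x\I(x\le c_2/c_3)$, and the arguments of $\psi$ form a
geometric progression with ratio 2. Hence the sum does not exceed
$c_4=2c_2^2/c_3$, whatever $h$ and $n$ are. For $n=\lceil c_4K/c_1\rceil+1$ the
whole expression is at most $-c_1/D_n$. It remains to note that
$D_n\le2\cdot4^n\epsilon_0^{-2}$ and $n\le c_4K/c_1+2$.
\end{proof}

Let $\theta$ and $\bar r$ be as in Lemma~\ref{lem-key}, and let a strategy have
resolution at most $K_t$. Suppose the opponent draws $y_t$ independently from
$\nu_{K_t}$. By \eqref{drift}, Lemma~\ref{lem-noise} applied for each history,
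and Lemma~\ref{lem-martingale}(b),
\begin{equation}
\P(r_t\to0)\ge1-(r_0/\bar r)^\theta\quad\text{whenever}\quad
\sum_t\exp(-a_2K_t)=\infty.\label{extinction}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th-value}]
The first claim of (a) follows from \eqref{drift} and Lemma~\ref{lem-rule}(b)
with $\theta=0$. For any $\theta>(\theta^*)^+$, the same lemma gives a strategy
of finite resolution for which $r_t^\theta$ is a submartingale against every
opponent. Applying Lemma~\ref{lem-martingale}(a) and letting
$\theta\downarrow(\theta^*)^+$, we get
\begin{equation}
V(r)\ge r^{(\theta^*)^+}.\label{V-lower}
\end{equation}
This proves the theorem when $\vartheta=0$.

Let $\vartheta>0$. For $\theta\in(0,\vartheta)$ choose an equilibrium with
$\theta(\hh)>\theta$. Relation \eqref{extinction} with constant $K_t$ gives
\begin{equation}
V(r)\le(r/\bar r)^\theta,\label{V-upper}
\end{equation}
because $\bar r$ does not depend on the resolution. If $\theta^*\le1$, then (b)
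follows from \eqref{V-lower} and \eqref{V-upper}.

If $\theta^*>1$, we need a better lower bound. Fix $\theta>1$ and
$\theta'>\theta^*$. Use the rule from Lemma~\ref{lem-rule}(c) until the first
time $T$ when $r_t$ exceeds the threshold $\bar r$ of that rule. Afterwards use
the rule from Lemma~\ref{lem-rule}(b) for $\theta'$. The bounded submartingale
$r_{t\wedge T}^\theta$ has a positive limit with probability at least
$r_0^\theta$. If this limit is positive and $T=\infty$, the agent survives. If
$T<\infty$, the conditional probability of survival is at least $\bar
r^{\,\theta'}$. Thus $V(r)\ge\bar r^{\,\theta'}r^\theta$. As $\theta>1$ is
arbitrary, this completes the proof of (b).

In a globally stable market $\phi_1(\hh,\cdot)\ge0$. By \eqref{expansion},
$A\ge0$ on $\T(\hh)$, so $\theta^*\le1$, and \eqref{V-lower} reads $V(r)\ge
r^\vartheta$. In \eqref{V-upper} we may now let $\bar r\uparrow1$ and then
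$\theta\uparrow\vartheta$. This proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{th-information}}
\textit{Proof of claims (b) and (c).} The series in \eqref{extinction} diverges
if $K_t\le a_2^{-1}\ln t$ for all large $t$. Fixing one
$\theta\in(0,\vartheta)$ and taking $r_0<\bar r$, we obtain (b). If $K_t=o(\ln
t)$, the series diverges for every $a_2$. So \eqref{V-upper} holds for the larger
class of strategies with the same $\theta$ and $\bar r$. The lower bounds remain
valid, which gives (c).

\textit{Proof of claim (a).} We will construct finite rules $H_n$, $n\ge1$,
with at most $cn$ values such that
\begin{equation}
F_0(H_n(y),y,r)\ge-c4^{-n}\quad\text{for all } y\in C,\ r\in[0,1].\label{fine}
\end{equation}
This is enough. Indeed, put $h_t=H_{n_t}(y_t)$ with
$n_t=\lceil\log_2(t+2)\rceil$. By \eqref{drift}, the sequence $\ln
r_t+c\sum_{k<t}(k+2)^{-2}$ is a submartingale. It is bounded above, so $\ln r_t$
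has a finite limit a.s.

Since $\theta^*<1$, we can apply Lemma~\ref{lem-taylor}(c) with $\theta=1$. For
each equilibrium $\hh$ it gives $a,\delta>0$ such that
\begin{equation}
\s{\hh-y}{m(y)}\ge a\|y-\hh\|^2\quad\text{for } y\in C,\
\|y-\hh\|\le\delta.\label{strong}
\end{equation}
The set $C$ is covered by finitely many such balls and finitely many
neighborhoods from Lemma~\ref{lem-rule}(a). So it suffices to define $H_n$ on one
ball.

If $\|y-\hh\|\le2^{-n}\delta$, put $H_n(y)=\hh$. Then \eqref{fine} follows from
\eqref{lower} and \eqref{strong}. The rest of the ball is covered by the shells
\[
\{y\in C:2^{-k}\delta\le\|y-\hh\|\le2^{1-k}\delta\},\qquad k=1,\ldots,n.
\]
Fix $\lambda\in(0,1)$. Cover the $k$-th shell by its non-empty compact subsets
of diameter at most $\lambda^22^{-k}\delta$. Their number can be bounded in terms
of $\lambda$ and $N$ only. In each subset $P$ choose a point $z$ which maximizes
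$\s z{m(\hh)}$, and assign to $P$ the portfolio $h=(1-\lambda)z+\lambda\hh$.

Let $y\in P$ and $d=\|y-\hh\|$. Then
\[
h-y=\lambda(\hh-y)+(1-\lambda)(z-y),\qquad\|z-y\|\le\lambda^2d,\qquad
\|h-y\|\le2\lambda d.
\]
By the choice of $z$,
\[
\s{z-y}{m(y)}\ge\s{z-y}{m(y)-m(\hh)}\ge-c\lambda^2d^2.
\]
Now \eqref{lower} and \eqref{strong} give
$F_0(h,y,r)\ge(1-r)(a\lambda-c\lambda^2)d^2$, where $c$ does not depend on
$\lambda$, $k$ or $n$. This is non-negative if $\lambda$ is small. Letting
$H_n(y)$ be the portfolio of the first subset containing $y$, we obtain the
required rule. \qed

\subsection{Proofs of Theorem~\ref{th-leverage} and Propositions~\ref{prop-free} and~\ref{prop-default}}
For an equilibrium $\hh=(\hat\alpha,\hat\beta)$ of the market \eqref{basic},
put $R=\s{\hat\alpha}X+|Z|$ and $\pi^n=Z^n/R$. Then $|\pi|\le\ell(\hh)$ a.s.
Write a direction as $\xi=(\xi_0,\hat\beta^1\delta^1,\ldots,
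\hat\beta^{N_2}\delta^{N_2})$, and put
\[
U_0=\frac{\s{\xi_0}X}R,\qquad U_1=\s\pi\delta,\qquad U=U_0+U_1.
\]
We have
\[
\s\xi{g(\hh+\epsilon\xi,s)}=\frac1{1+\epsilon U_0}
\Bigl(U_0+\sum_n\frac{\pi^n\delta^n}{1+\epsilon\delta^n}\Bigr).
\]
Taking the value and the derivative at $\epsilon=0$, we find
\begin{equation}
B(\xi)=\E U^2,\qquad A(\xi)=\E\Bigl(\sum_n\pi^n(\delta^n)^2+UU_0\Bigr).
\label{forms}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th-leverage}]
(a) For $b=(\alpha,\beta)$,
\[
\s\hh{g(b,s)}=\frac{1-|\pi|+\sum_n\pi^n\hat\beta^n/\beta^n}
{1+\s{\alpha-\hat\alpha}X/R}.
\]
As $|\pi|\le1$, the numerator is a convex combination of 1 and the ratios
$\hat\beta^n/\beta^n$. The concavity of the logarithm and the inequalities
$1-1/x\le\ln x\le x-1$ give
\[
\ln\s\hh{g(b,s)}\ge\sum_n\pi^n\Bigl(1-\frac{\beta^n}{\hat\beta^n}\Bigr)
-\frac{\s{\alpha-\hat\alpha}X}R=1-\s b{g(\hh,s)}.
\]
The right-hand side has a non-negative mean, so \eqref{criterion} holds.

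(b) Let $\ell=\ell(\hh)$ and $S=\sum_n\pi^n(\delta^n)^2$. By the
Cauchy--Schwarz inequality $U_1^2\le\ell S$, and hence $|UU_1|\le S+\ell U^2/4$.
Since $UU_0=U^2-UU_1$, formula \eqref{forms} yields
$A(\xi)\ge(1-\ell/4)B(\xi)$. So $\theta(\hh)\le\ell/2-1$, and the last claim
follows from Theorem~\ref{th-value}(a).

(c) For $h=(1-L,Lq)$ and $b=(1-L,L\tilde q)$ we have
\[
\s h{g(b,s)}=\s h{G(b,s)}=1-L+Lq^s/\tilde q^{\,s},
\]
so \ref{A1}--\ref{A3} hold. For $\hh=(1-L,Lp)$,
\[
\s\hh{m(b)}=1+L\sum_n\frac{(\tilde q^{\,n}-p^n)^2}{\tilde q^{\,n}},
\]
which proves global stability. Here $R=1$ and $\pi^n=L\I(s=n)$, so
$\ell(\hh)=L$. Also $\s h{m(\hh)}=1$ for all $h\in C$, whence
$\T(\hh)\ne\{0\}$. In every admissible direction $U_0=0$, and \eqref{forms} gives
\[
A(\xi)=L\sum_np^n(\delta^n)^2,\qquad B(\xi)=L^2\sum_np^n(\delta^n)^2.
\]
Thus $\theta^*=1-2/L$, and Theorem~\ref{th-value}(c) gives the formula for $V$.

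For the last claim take $N_2=2$, $p^1=(L-1)/L^2$, and $Q=\{(x,1-x):p^1\le
x\le\bar x\}$, where $p^1<\bar x<1/L$. This set is admissible, because
$p^1/\bar x>1-1/L$ and $(1-\bar x)/(1-p^1)>1-1/L$. At $\tilde q=(\bar x,1-\bar
x)$,
\[
\E\ln\s\hh{g(b,s)}=p^1\ln\Bigl(1-L+\frac{Lp^1}{\bar x}\Bigr)
+(1-p^1)\ln\Bigl(1-L+\frac{L(1-p^1)}{1-\bar x}\Bigr).
\]
As $\bar x\uparrow1/L$, the first term tends to $-\infty$ and the second stays
bounded. So for $\bar x$ close to $1/L$ the unique equilibrium violates
\eqref{criterion}, and by Theorem~\ref{th-blind} there is no blind survival
strategy.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-free}]
We have $\s\hh{G(\hh,s)}=R$, so \ref{A1} and \ref{A2} hold if $C$ is small.
Assumption \ref{A3} holds because $R$ is non-constant and independent of $j$.
Let $b=(1-L',L'q)\in C$, where $q$ is a probability vector. Since
$\sum_n(p^n)^2/q^n\ge1$,
\[
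\s\hh{m(b)}\ge\E\frac{1-L+(R+L-1)L/L'}{R+L-L'}
=1+\frac{L-L'}{L'}\Bigl(1-\E\frac1{R+L-L'}\Bigr)\ge1.
\]
The first inequality is strict if $q\ne p$. The second one follows from $\E
R^{-1}=1$ and is strict if $L'\ne L$. Hence the market is globally stable.

A direct computation gives $m(\hh)=e$, so $\T(\hh)=\{\xi:\s e\xi=0\}$. Write
$\delta^n=x+z^n$, where $\s pz=0$. Then $\xi_0=-Lx$ and
\[
U_0=-\frac{Lx}R,\qquad
U=\Bigl(1+\frac{L-1}R\Bigr)z^j+\Bigl(1-\frac1R\Bigr)x.
\]
With $v=\Var R^{-1}$, formula \eqref{forms} gives
\[
A(\xi)=L\E(z^j)^2+L(1+v)x^2,\qquad
B(\xi)=(L^2+(L-1)^2v)\E(z^j)^2+vx^2.
\]
As $L/(L^2+(L-1)^2v)<1<L(1+v)/v$, the minimum of $A/B$ is attained at $x=0$. It
remains to apply Theorem~\ref{th-value}(c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-default}]
For $\theta>0$, $h\in C$ and $b\in C'$ put $\phi_\theta(h,b)=\E u_\theta(\s
h{g(b,s)}^+)$. This function is continuous, and the first formula in
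\eqref{drift} holds as long as $b_t\in C'$. As $\theta\downarrow0$, the value
$\phi_\theta(h,\hh)$ decreases to $\E\ln(x^+)$, where $x=\s h{g(\hh,s)}$. For
$h\ne\hh$ this limit is negative. Indeed, it is $-\infty$ if $\P(x\le0)>0$, and
otherwise $\E\ln x<\E(x-1)\le0$ by \ref{A3}.

The closure $C''$ of $C\setminus C'$ is compact and does not contain $\hh$. It
is covered by the open sets $\{h:\phi_\theta(h,\hh)<0\}$, which grow as $\theta$
decreases. So there is $\theta\in(0,\min(\theta(\hh),1))$ such that
$\phi_\theta(\cdot,\hh)<0$ on $C''$. Apply Lemma~\ref{lem-key} to $C'$ with this
$\theta$. After decreasing $\bar r$ and $\epsilon_0$, we have
$rh+(1-r)(\hh+\epsilon\xi)\in C'$ for all $h\in C$, $r\le\bar r$,
$\epsilon\le\epsilon_0$. By uniform continuity we may also assume that
$F_\theta(h,\hh+\epsilon\xi,r)\le-c$ for these $r,\epsilon$ and all $h\in C''$.
As $C$ is bounded, \eqref{key} then holds for all $h\in C$, with smaller $c_1$
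and $c_3$.

Hence Lemma~\ref{lem-noise} applies. While $r_t\le\bar r$, the market portfolio
and the portfolio of the noise trader lie in $C'$, so the market and the noise
trader stay solvent. The proof of Lemma~\ref{lem-martingale}(b) uses the dynamics
only until $r_t$ first exceeds $\bar r$. Therefore \eqref{extinction} holds with
$K_t=K$, which proves the proposition.
\end{proof}

\small
\setlength{\bibsep}{0.2em plus 0.3em}
\begin{thebibliography}{99}

\bibitem[Amir et~al.(2022)]{AmirBelkov+22}
Amir, R., Belkov, S., Evstigneev, I.~V., and Hens, T. (2022). An evolutionary
finance model with short selling and endogenous asset supply. \emph{Economic
Theory}, 73:655--677.

\bibitem[Amir et~al.(2011)]{AmirEvstigneev+11}
Amir, R., Evstigneev, I.~V., Hens, T., and Xu, L. (2011). Evolutionary finance
and dynamic games. \emph{Mathematics and Financial Economics}, 5(3):161--184.

\bibitem[Amir et~al.(2013)]{AmirEvstigneev+13}
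Amir, R., Evstigneev, I.~V., and Schenk-Hopp\'e, K.~R. (2013). Asset market
games of survival: a synthesis of evolutionary and dynamic games. \emph{Annals
of Finance}, 9(2):121--144.

\bibitem[Apaloo(1997)]{Apaloo97}
Apaloo, J. (1997). Revisiting strategic models of evolution: the concept of
neighborhood invader strategies. \emph{Theoretical Population Biology},
52(1):71--77.

\bibitem[Belkov et~al.(2020)]{Belkov+20}
Belkov, S., Evstigneev, I.~V., and Hens, T. (2020). An evolutionary finance
model with a risk-free asset. \emph{Annals of Finance}, 16(4):593--607.

\bibitem[Blume and Easley(2006)]{BlumeEasley06}
Blume, L. and Easley, D. (2006). If you're so smart, why aren't you rich?
Belief selection in complete and incomplete markets. \emph{Econometrica},
74(4):929--966.

\bibitem[Breiman(1961)]{Breiman61}
Breiman, L. (1961). Optimal gambling systems for favorable games. In
\emph{Proceedings of the 4th Berkeley Symposium on Mathematical Statistics and
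Probability}, volume~1.

\bibitem[De~Long et~al.(1990)]{DeLong+90}
De~Long, J.~B., Shleifer, A., Summers, L.~H., and Waldmann, R.~J. (1990). Noise
trader risk in financial markets. \emph{Journal of Political Economy},
98(4):703--738.

\bibitem[Drokin and Zhitlukhin(2020)]{DrokinZhitlukhin20}
Drokin, Y. and Zhitlukhin, M. (2020). Relative growth optimal strategies in an
asset market game. \emph{Annals of Finance}, 16(4):529--546.

\bibitem[Elia and Mitter(2001)]{EliaMitter01}
Elia, N. and Mitter, S.~K. (2001). Stabilization of linear systems with limited
information. \emph{IEEE Transactions on Automatic Control}, 46(9):1384--1400.

\bibitem[Evstigneev et~al.(2023)]{EvstigneevTokaeva+23}
Evstigneev, I.~V., Tokaeva, A.~A., Vanaei, M.~J., and Zhitlukhin, M.~V. (2023).
Survival strategies in an evolutionary finance model with endogenous asset
payoffs. \emph{Annals of Operations Research}, doi:10.1007/s10479-023-05689-5.

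\bibitem[Hofbauer and Sandholm(2009)]{HofbauerSandholm09}
Hofbauer, J. and Sandholm, W.~H. (2009). Stable games and their dynamics.
\emph{Journal of Economic Theory}, 144(4):1665--1693.

\bibitem[Issa et~al.(2020)]{Issa+20}
Issa, I., Wagner, A.~B., and Kamath, S. (2020). An operational approach to
information leakage. \emph{IEEE Transactions on Information Theory},
66(3):1625--1657.

\bibitem[Kelly(1956)]{Kelly56}
Kelly, Jr, J.~L. (1956). A new interpretation of information rate. \emph{Bell
System Technical Journal}, 35(4):917--926.

\bibitem[Kuszmaul(2026)]{Kuszmaul26}
Kuszmaul, W. (2026). With leverage, the gambler is not the one who gets ruined.
arXiv:2610.19239.

\bibitem[Sandroni(2000)]{Sandroni00}
Sandroni, A. (2000). Do markets favor agents able to make accurate predictions?
\emph{Econometrica}, 68(6):1303--1341.

\bibitem[Sion(1958)]{Sion58}
Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of
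Mathematics}, 8(1):171--176.

\bibitem[Zhitlukhin(2021)]{Zhitlukhin21}
Zhitlukhin, M. (2021). Capital growth and survival strategies in a market with
endogenous prices. arXiv:2101.09777.

\end{thebibliography}

\end{document}
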